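# The Buffer and Memory Cost of Near-Optimal Asymptotic Delay in Multi-Channel Wireless Networks: Heavy-Traffic Lower Bounds and Nearly Matching Greedy Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink with $n$ users and $n$ i.i.d. ON-OFF channels. Ji, Gupta, Sharma, Lin and Shroff showed that the greedy policy D-SSG comes within one time-slot of the optimal delay rate-function. D-SSG does not control queue lengths, and it records the age of every packet. We determine how far these two costs can be reduced when the arrivals are Markov chains, i.i.d. across users, with positive transition probabilities and peak rate $L\ge2$.

First, we find the exact optimal joint rate-function for a delay threshold $b$ and a buffer threshold $B$ at all loads close enough to one. An $O(n^2)$ greedy policy attains it. With thresholds $b=x+1$ and $B=L(x+1)$, D-SSG matches both the optimal delay rate-function and the optimal queue-length rate-function at threshold $x$. In contrast, for every $B<Lx$ and every $b$, there is a two-state source on which no policy matches both.

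Second, for fixed $L$, a policy that comes within $k$ slots of optimal at threshold $b$ on every source needs $\Omega(b/k)-O(\log b)$ bits per user beyond the queue lengths, and $O(b/k+\log k)$ bits suffice. In particular, no queue-length-based policy has the one-slot guarantee, even over i.i.d. arrivals.

The lower bounds use loads close to one that depend on the thresholds. The buffer guarantee of D-SSG and the memory upper bound hold at every load below one.

## I. Introduction

In the downlink of an OFDM cell, a base station assigns many channels to many users in every time-slot. A scheduler should keep both delays and queues small, and it should be cheap to run. We consider the many-channel many-user regime, with $n$ channels and $n$ users. Performance is measured by a *rate-function*: the decay-rate, in $n$, of the probability that a fixed threshold is exceeded.

Two lines of work treat this regime. The first maximizes the rate-function of the longest queue and schedules by queue length [2]–[4]. It includes the greedy policy Q-SSG [3]. The second maximizes the rate-function of the largest delay and schedules by packet age [1], [5]–[7]. The optimal delay rate-function $I^*(b)$ is attained in [6] with complexity $O(n^{2.5}\log n)$. Ji et al. [1] proved that the Delay-based Server-Side-Greedy (D-SSG) policy, of complexity $O(n^2)$, is *near-optimal*: its rate-function satisfies $I(b)\ge I^*(b-1)$.

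The simulations in [1] show that Q-SSG has worse delay than D-SSG. Such gaps are usually attributed to the "last packet" problem, in which short queues are starved [7]. This evidence concerns particular policies, and it leaves two questions open. *Can some policy keep the delay guarantee of D-SSG and also be near-optimal in queue length? Can some policy keep that guarantee without recording packet ages?* We answer both in the negative and quantify the obstruction.

Our contributions are as follows. Throughout, the arrivals are Markov chains with positive transition probabilities, mean $p<1$ and peak $L\ge2$.

First, we solve the joint delay and buffer problem in heavy traffic (Theorems 1 and 2). For fixed $(b,B)$ and all $p$ close enough to one, a capped version of D-SSG attains the optimal joint rate-function exactly. As $p\to1$, this rate-function is asymptotic to
$$\frac{2(1-p)}{\sigma^2}\;\mathbb E\min\{B,\ \text{arrivals to one user in } b \text{ slots}\},$$
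where $\sigma^2$ is the asymptotic variance of the source.

Second, we derive the buffer cost of a delay guarantee (Theorem 3). At every load, D-SSG achieves with buffers $L(x+1)$ what the best queue-length policy achieves with buffers $x$. In the worst case over two-state sources, this cannot be reduced below $Lx$, *however much the delay threshold is relaxed*. Even for i.i.d. arrivals in heavy traffic, a common shift of the two thresholds must grow like $\sqrt x$.

Third, we determine the memory cost (Theorems 4 and 5). For fixed $L$ and for $k$ up to a small multiple of $b/\log b$, a shift of $k$ slots at threshold $b$ costs $\Theta(b/k)$ bits per user in the worst case over sources. Every queue-length-based policy loses $\Omega(b/\log b)$ slots on some two-state source, and $\Omega(\sqrt{b/\log b})$ slots on some i.i.d. source.

We know of no earlier bounds of either kind in this model. The closest work on the first question is by Georgiadis, Guérin and Parekh [8], who study deterministic delay and buffer trade-offs for regulated flows on a single link. Lower bounds on scheduler memory are known for load balancing [10] and for stability under noisy information [11]. Our coarse time-stamps build on the rotating priority queues of [9]. Our arrival estimates follow the usual many-sources approach [12], [13]. The server-side greedy structure comes from [1], [3].

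Section II gives the model, and Section III bounds the joint rate-function. Sections IV and V treat buffers and memory, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We use the model of [1]. There are $n$ FIFO queues $Q_i$ with infinite buffers, and $n$ servers $S_j$. The connectivities $C_{i,j}(t)$ are i.i.d. Bernoulli with parameter $q\in(0,1)$ and are independent of the arrivals. In each slot, a server can serve one packet from one connected queue, and a queue may use several servers. Put $I_X=\log\frac1{1-q}$.

Queue $Q_i$ receives $A_i(t)$ packets at the beginning of slot $t$ and holds $R_i(t)$ packets at its end. Write $A_i(s,t)=\sum_{u=s}^tA_i(u)$ and $A(s,t)=\sum_iA_i(s,t)$. The integer $L\ge2$ is fixed.

**Assumption 1.** The arrival processes are i.i.d. across users. Each is a stationary Markov chain on a subset of $\{0,\dots,L\}$ that contains $0$ and $L$. All its transition probabilities are positive, and its mean is $p<1$.

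A *heavy-traffic family* is a family of such chains on a common state space, indexed by $p$, whose transition matrices converge as $p\uparrow1$ to a matrix with positive entries. Let $\sigma^2=\lim_t\operatorname{Var}(A_1(1,t))/t>0$ for the limiting chain, and put
$$\theta_p=\frac{2(1-p)}{\sigma^2}.$$

Our examples are *two-state sources* on $\{0,L\}$. In each slot the state is kept with probability $1-r$. Otherwise it is redrawn, and the new state is $L$ with probability $p/L$. Each fixed $r\in(0,1]$ gives a heavy-traffic family, and $r=1$ gives i.i.d. 0-$L$ arrivals. The simulations in [1] use $L=5$, $r=0.6$ and $p=5/6$.

A *server-side greedy (SSG)* policy runs $n$ rounds per slot. Before round $j$, it ranks the nonempty queues without looking at the current channels of $S_j,\dots,S_n$. Server $S_j$ then serves the highest-ranked queue connected to it, and that queue is updated. D-SSG ranks by head-of-line (HOL) delay, and Q-SSG ranks by length. Empty queues are always skipped, and ties are broken by index.

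### A. Performance Objectives

A packet that arrives in slot $a$ and is still present at the end of slot $t$ has delay $t-a+1$. Let $W(t)$ be the largest such delay; this is $W(t+1)$ in the notation of [1]. Let $M(t)=\max_iR_i(t)$. Because the queues are FIFO,
$$W(t)\le b\iff R_i(t)\le A_i(t-b+1,t)\ \text{ for all } i. \tag{1}$$
In particular, $M(t)\le L\,W(t)$.

Policies are causal and are evaluated in steady state. Lemma 3 shows that our policies have a steady state for large $n$. Define
$$I(b)=\liminf_{n\to\infty}\frac{-1}{n}\log\mathbb P(W(0)>b),\qquad J(B)=\liminf_{n\to\infty}\frac{-1}{n}\log\mathbb P(M(0)>B).$$
The *joint rate-function* $K(b,B)=\min\{I(b),J(B)\}$ is the decay-rate of the probability that either threshold is exceeded. Let $I^*,J^*,K^*$ be the suprema over all policies, which may depend on the thresholds and on the source.

We use the following bound from [1, Theorem 1]:
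$$I^*(x)\le I_U(x):=\min\Big\{(x+1)I_X,\ \min_{c\in\{0,\dots,x\}}\big\{\inf_{t\ge1}I_{AG}(t,x-c)+cI_X\big\}\Big\}, \tag{2}$$
where $I_{AG}(t,y)=\liminf_n\frac{-1}{n}\log\mathbb P(A(1,t)>n(t+y))$.

## III. An Upper Bound on the Joint Rate-Function

Fix integers $b,B\ge1$. By (1), both thresholds are respected at the end of slot $u$ exactly when $R_i(u)\le G_i(u)$ for all $i$, where
$$G_i(u)=\min\{B,\ A_i(u-b+1,u)\}.$$
For $t\ge b$, define
$$f_t(\theta)=\theta t-\log\mathbb E\,e^{\theta[A_1(-t+1,0)-G_1(0)]},\qquad K_U(b,B)=\inf_{t>Lb}\ \sup_{\theta\ge0}f_t(\theta). \tag{3}$$

**Theorem 1.** *Under Assumption 1, every policy satisfies $K(b,B)\le K_U(b,B)$. This holds even for a policy that knows the future arrivals and channels.*

The proof is in Appendix B. A backlog must be stored somewhere, and $G_i$ is the room that user $i$ offers. A busy user is limited by its buffer. A quiet user has free buffer space but no recent packets to keep in it. Hence the total room can be far smaller than either constraint alone would allow.

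## IV. The Buffer Cost of a Delay Guarantee

### A. Algorithm Description

**Capped D-SSG policy with parameter $B$.** This is the SSG policy with the following ranking in each round.

1. Queues whose current length exceeds $B$ come first, longest first.
2. The other nonempty queues follow, largest HOL delay first.

Its complexity is $O(n^2)$ per slot. It uses neither $b$ nor the arrival statistics.

*Remark.* Measured by queue lengths at the start of the slot, each server loses at most $B+n$ against its longest connected queue. The schedule therefore has weight within $n(B+n)$ of the MaxWeight schedule. A policy within an additive constant of MaxWeight stabilizes the queues throughout the interior of the optimal throughput region [15, Ch. 4]. Thus the cap costs no throughput.

### B. Exact Optimality in Heavy Traffic

For a heavy-traffic family, let
$$g(b,B)=\mathbb E\min\{B,A_1(1,b)\},$$
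where the expectation is taken for the limiting chain.

**Theorem 2.** *Fix a heavy-traffic family, $q\in(0,1)$, and integers $b,B\ge1$.*

*(a) There is $p_0<1$ such that, for all $p\in(p_0,1)$, Capped D-SSG attains $K(b,B)=K^*(b,B)=K_U(b,B)$.*

*(b) As $p\uparrow1$,*
$$\frac{K^*(b,B)}{\theta_p}\to g(b,B),\qquad \frac{I^*(b)}{\theta_p}\to b,\qquad \frac{J^*(B)}{\theta_p}\to B.$$

The proof is in Appendix C. The difficulty in (a) is that the buffer deadline of a packet depends on future arrivals. A causal policy may therefore spend service on packets that could have waited. However, packets one slot short of the delay threshold are certain to fall due in the next slot, and Capped D-SSG gives them priority over all other packets that are not yet due. If it has recently cleared them, then a violation requires a deviation whose exponent stays bounded away from zero as $p\to1$. If it has not, then it has been working on the packets that a clairvoyant policy would also have had to serve.

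### C. How Far D-SSG Can Be Improved

We say that a policy *meets level $x$ with thresholds $(b,B)$* if
$$I(b)\ge I^*(x)\quad\text{and}\quad J(B)\ge J^*(x).$$
A policy that is near-optimal for both metrics would meet every level $x$ with thresholds $(x+1,x+1)$.

**Theorem 3.** *Fix $q\in(0,1)$, and let $x\ge1$ be an integer.*

*(a) For every source satisfying Assumption 1, D-SSG meets level $x$ with thresholds $(x+1,\,L(x+1))$.*

*(b) For all integers $b\ge1$ and $1\le B<Lx$, there is a two-state source on which no policy meets level $x$ with thresholds $(b,B)$.*

*(c) For i.i.d. 0-$L$ arrivals, let $k_x$ be the least integer $k\ge0$ such that, for all $p$ close enough to one, some policy meets level $x$ with thresholds $(x+k,x+k)$. Then, as $x\to\infty$,*
$$k_x=(1+o(1))\sqrt{\frac{(L-1)x}{2\pi}}.$$

The proof is in Appendix D. The delay half of (a) is the guarantee of [1].

*Remark.* The factor $L$ in (a) comes from the crude inequality $M\le LW$, and D-SSG makes no attempt to control queue lengths. Yet (b) shows that its worst-case buffer guarantee is within one burst of the best possible. This remains true if the delay threshold $x+1$ is replaced by any function of $x$.

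## V. The Memory Cost of a Delay Guarantee

### A. A Lower Bound

An *$m$-bit policy* keeps a state $\Xi(t)$ that takes at most $2^{mn}$ values. The schedule in slot $t$ and the new state $\Xi(t)$ are arbitrary functions of:

- the old state $\Xi(t-1)$ and the queue lengths $(R_i(t-1))_i$;
- the arrivals and channels of slot $t$;
- a variable $U(t)$, where $U$ is any stationary process independent of the arrivals and channels.

The process $U$ supplies random bits and periodic clocks at no charge. The functions may depend on $n$, $b$ and the source. Time-stamps count as memory wherever they are stored. We call a $0$-bit policy *queue-length-based*. Q-SSG and queue-length MaxWeight are examples.

**Theorem 4.** *There is $c=c(L)>0$ with the following property. Fix $q\in(0,1)$, integers $b>k\ge1$, and $m\ge0$.*

*(a) If $m+\log_2(Lb+1)<cb/k$, then there is a two-state source on which every $m$-bit policy has $I(b)<I^*(b-k)$.*

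*(b) If $m+\log_2(Lb+1)<cb/k^2$, then the same holds for i.i.d. 0-$L$ arrivals at all loads close enough to one.*

The proof is in Appendix E. Suppose that the backlog is close to $(b-k)n$. To avoid a violation, the scheduler must serve each user almost exactly in step with that user's past arrivals. Running the scheduler forward therefore reconstructs those arrivals from its present state, and a state with too few bits cannot support this.

Taking $m=0$ gives the worst-case losses $\Omega(b/\log b)$ and $\Omega(\sqrt{b/\log b})$ stated in Section I. We have not optimized $c$, so the theorem is informative only for large $b$.

### B. A Nearly Matching Greedy Policy

**Coarse D-SSG policy with parameters $(b,w)$.**

1. Divide time into frames of $w$ slots, with a uniformly random phase.
2. In each queue, take the packets that have arrived since it was last empty at the end of a slot, and split them into consecutive groups of $w$. The *stamp* of a packet is the frame in which the first packet of its group arrived.
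3. For each queue, store the size of the newest group. Also store the number of groups opened in the current frame and in each of the preceding $\lceil b/w\rceil$ frames. Clear these records when the queue empties.
4. Find the HOL stamp by counting back from the tail of the queue. If it precedes all the stored frames, call the queue *overdue*.
5. Run the SSG policy that ranks overdue queues first, longest first, and the other queues by increasing HOL stamp.

The records of a queue show at most $L$ groups opened in any frame. Hence this is an $m$-bit policy with
$$m=(\lceil b/w\rceil+1)\log_2(L+1)+\log_2w.$$
Every queue longer than $wL(\lceil b/w\rceil+1)$ is overdue, so the throughput remark of Section IV-A applies here too.

**Theorem 5.** *Let $b\ge k\ge1$ be integers and let $w=\lfloor(k+1)/2\rfloor$. For every source satisfying Assumption 1 and every $q\in(0,1)$, Coarse D-SSG has $I(b)\ge I^*(b-k)$. For fixed $L$, it uses $O(b/k+\log k)$ bits per user.*

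The proof is in Appendix F. Theorems 4(a) and 5 agree up to a constant factor whenever $k\le cb/(2\log_2(Lb+1))$. In particular, the one-slot guarantee of [1] at threshold $b$ costs $\Theta(b)$ bits per user in the worst case.

## VI. Conclusion

Over Markov sources, the one-slot delay guarantee of D-SSG has two unavoidable worst-case costs. It needs buffers about $L$ times as large as those of the best queue-length policy, and it needs order $b$ bits of age information per user. Simple greedy policies nearly attain both limits.

Our lower bounds let the load approach one as the thresholds grow. They do not determine either cost for a fixed source as $b\to\infty$. The exact joint rate-function at light loads also remains open, as does the tightness of the order $b/k^2$ for i.i.d. arrivals.

## Appendix A: Three Lemmas

We use Cramér's theorem [14] in the following form. If $X_1,X_2,\dots$ are i.i.d. and bounded, and $\mathbb P(X_1>a)>0$, then
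$$\lim_{n\to\infty}\frac{-1}{n}\log\mathbb P\Big(\sum_{i\le n}X_i>na\Big)=\sup_{\theta\ge0}\{\theta a-\log\mathbb Ee^{\theta X_1}\}.$$
At most $n$ packets leave per slot, so every schedule satisfies
$$\sum_iR_i(0)\ge A(-t+1,0)-nt. \tag{4}$$

Let $P$ be the transition matrix of a source and $\pi$ its stationary law. Let $\eta>0$ be a lower bound on the entries of $P$. In a heavy-traffic family, we choose $\eta$ uniformly for $p$ near one.

Let $e^{\Lambda(\theta)}$ be the Perron eigenvalue of the matrix $[P(a,a')e^{\theta a'}]$. Let $\psi$ be its positive right eigenvector, normalized by $\sum_a\pi(a)\psi(a)=1$. Both are analytic in $(P,\theta)$. It is standard that $\Lambda$ is strictly convex, that $\Lambda(0)=0$ and $\Lambda'(0)=p$, and that $\Lambda''(0)$ is the asymptotic variance. The eigenvector equation gives
$$\mathbb E[e^{\theta A_1(1,t)}\mid A_1(0)]\le\beta e^{t\Lambda(\theta)},\qquad \beta=\max\psi/\min\psi. \tag{5}$$

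**Lemma 1.** *Consider a heavy-traffic family. Define $f_t$ as in (3), with $G_1(0)$ replaced by any fixed function $G$ of $A_1(-b+1),\dots,A_1(0)$. Let $g_p=\mathbb EG$, and suppose that $g_p\to g>0$.*

*(a) We have $f_t(\theta)=t(\theta-\Lambda(\theta))+\theta g_p+O(\theta^2)$, uniformly over $t\ge b$, over $p$ near one, and over $\theta$ in a bounded interval.*

*(b) For fixed $t_0\ge b$, we have $\inf_{t\ge t_0}\sup_{\theta\ge0}f_t(\theta)=(g+o(1))\theta_p$ as $p\uparrow1$.*

*(c) For fixed $y>0$, uniformly over policies,*
$$\limsup_{n\to\infty}\frac{-1}{n}\log\mathbb P\Big(\sum_iR_i(0)>ny\Big)\le(y+o(1))\theta_p.$$

*Proof.* (a) Let $\tilde{\mathbb E}$ refer to the chain with transition matrix
$$\tilde P(a,a')=P(a,a')e^{\theta a'-\Lambda(\theta)}\psi(a')/\psi(a),$$
started in slot $-t$ from the law $\pi\psi$. Then
$$\mathbb Ee^{\theta[A_1(-t+1,0)-G]}=e^{t\Lambda(\theta)}\,\tilde{\mathbb E}\big[e^{-\theta G}/\psi(A_1(0))\big].$$
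The last expectation is bounded above and below by positive constants, so it suffices to consider small $\theta$.

We have $\psi=1+O(\theta)$ and $\tilde P=P+O(\theta)$, and $P$ contracts total variation by a factor $1-\eta$. Hence the law of the last $b$ states is within $O(\theta)$ of its stationary law under $P$, uniformly in $t$. Now
$$e^{-\theta G}/\psi=1-\theta G+(1-\psi)+O(\theta^2).$$
The two middle terms are $O(\theta)$, so we may take their means under the stationary law at a cost of $O(\theta^2)$. The expectation is therefore $1-\theta g_p+O(\theta^2)$. Taking logarithms proves (a).

(b) Put $\epsilon=1-p$. For $\theta=O(\epsilon)$,
$$\theta-\Lambda(\theta)=\epsilon\theta-(\sigma^2+o(1))\theta^2/2.$$
For fixed $\delta\in(0,1)$ and $p$ near one, this is nonnegative at $\theta=(1-\delta)\theta_p$. By (a), the infimum is at least $(1-\delta)(g+o(1))\theta_p$.

For the reverse bound, take $t_p=\lceil g/\epsilon\rceil$. By (a), for each $z\ge0$,
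$$f_{t_p}(z\epsilon)/\epsilon\to2gz-g\sigma^2z^2/2.$$
These functions are concave, and the limit has a unique maximum, equal to $2g/\sigma^2$. Hence their suprema converge to it, and $\sup_{\theta\ge0}f_{t_p}(\theta)=(g+o(1))\theta_p$.

(c) Take $G\equiv y$. For $p$ near one, $t_p+y<Lt_p$. Apply (4) with $t=t_p$, Cramér's theorem, and the last estimate. ∎

Next, consider an SSG policy. A set $\mathcal P(u)$ of packets is a *priority class in slot $u$* if:

- it is determined before service in slot $u$ begins;
- its packets in each queue form an initial segment of that queue;
- in every round, the queues whose HOL packet is in $\mathcal P(u)$ rank above all others.

A round is a *miss* if it serves no packet of $\mathcal P(u)$. A queue is *stuck* in slot $u$ if it holds a packet of $\mathcal P(u)$ at the end of that slot.

**Lemma 2.** *Fix $t$ consecutive slots with priority classes, and let $Z$ be the number of misses in them. Let $\mathcal E_h$ be the event that one can choose a stuck queue $i(u)$ in each slot $u$ so that the services to $i(u)$ in slot $u$, summed over $u$, number at most $h$. Let $0<\theta<I_X$. Conditionally on all arrivals and on the history before these slots,*
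$$\mathbb E[e^{\theta Z}\mathbb 1_{\mathcal E_h}]\le n^t\gamma^h,\qquad \gamma=\frac{q}{1-(1-q)e^\theta}>1.$$

*Proof.* Fix one of the $n^t$ sequences $(i(u))$. Give a round of slot $u$ the factor $0$ if $i(u)$ holds no class packet when the round starts. Otherwise, give it the factor $e^\theta$ if it is a miss, $1/\gamma$ if it serves $i(u)$, and $1$ in the remaining case.

Suppose that $i(u)$ holds a class packet, and that $\nu\ge1$ queues do so in total. A miss has probability $(1-q)^\nu$, and $i(u)$ is served with probability at least $q(1-q)^{\nu-1}$. The conditional mean of the factor is thus at most
$$1+(1-q)^{\nu-1}\big[(1-q)(e^\theta-1)-q(1-1/\gamma)\big]=1.$$
So the product of all the factors has mean at most one. If the sequence witnesses $\mathcal E_h$, the product is at least $e^{\theta Z}\gamma^{-h}$. Summing over sequences proves the lemma. ∎

**Lemma 3.** *Under Assumption 1, D-SSG, Capped D-SSG and Coarse D-SSG reach a steady state from the empty system for all large $n$. For every $H>0$, there is $T$ such that the system is nonempty at the ends of $T$ given consecutive slots with steady-state probability at most $e^{-Hn}$, for all large $n$.*

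*Proof.* Suppose that the system is empty at the end of slot $s$ and nonempty at the ends of slots $s+1,\dots,s+t$. Take all packets as the priority class. Then $A(s+1,s+t)+Z>nt$.

We claim that $\mathcal E_{Lt}$ holds. Choose a queue that is nonempty at the end of slot $s+t$, and let $v\ge s$ be the last earlier slot at whose end it was empty. Use this queue in slots $v+1,\dots,s+t$. It receives at most $L(s+t-v)$ services there. If $v>s$, repeat the construction from slot $v$. This proves the claim.

Choose $\theta\in(0,I_X)$ with $\alpha=\theta-\Lambda(\theta)>0$. By Lemma 2 and (5), the conditional probability of such a busy period is at most $n^t\gamma^{Lt}\beta^ne^{-n\alpha t}$. For large $n$, this is at most $\beta^ne^{-n\alpha t/2}$ for all $t$.

The empty system has finitely many states, given by the arrival states and the clock. The bound shows that the process returns to this set in finite mean time, so a steady state exists. Summing the bound over $t\ge T$ proves the second assertion. ∎

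## Appendix B: Proof of Theorem 1

Fix $t>Lb$ and put $X_i=A_i(-t+1,0)-G_i(0)$. If $\sum_iX_i>nt$, then (4) gives $\sum_iR_i(0)>\sum_iG_i(0)$. A threshold is then exceeded, whatever the schedule.

The $X_i$ are i.i.d. and bounded. With positive probability, $X_1\ge Lt-Lb>t$. Cramér's theorem gives $K(b,B)\le\sup_{\theta\ge0}f_t(\theta)$. Now take the infimum over $t$. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** We proceed in three steps.

*Step 1: Priority classes.* Let $\mathcal D(u)$ be the set of packets, served or not, that are *due* by slot $u$. These are the packets that arrived by slot $u-b$, together with those behind which at least $B$ packets have arrived to the same queue by slot $u$. Thus $\mathcal D(u)$ contains all arrivals to $Q_i$ up to slot $u$ except the latest $G_i(u)$. A threshold is exceeded at the end of slot $0$ exactly when a packet of $\mathcal D(0)$ remains.

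Let $\mathcal D^+(u)$ consist of $\mathcal D(u)$ and all packets that arrived by slot $u-b+1$. It omits the latest
$$G_i^-(u)=\min\{B,A_i(u-b+2,u)\}$$
arrivals to $Q_i$, and $\mathcal D(u)\subseteq\mathcal D^+(u)\subseteq\mathcal D(u+1)$.

A HOL packet lies in $\mathcal D(u)$ exactly when its queue is currently longer than $B$ or it arrived by slot $u-b$. Hence $\mathcal D(u)$ is a priority class for Capped D-SSG in slot $u$. The same argument applies to $\mathcal D^+(u)$. Define
$$\mathcal P(u)=\begin{cases}\text{all packets that arrived by slot } u,&u\le-b,\\ \mathcal D^+(u),&-b<u<0,\\ \mathcal D(0),&u=0.\end{cases}$$
Each $\mathcal P(u)$ is a priority class in slot $u$ and is contained in $\mathcal D(0)$.

*Step 2: The probability of a violation.* Suppose that a packet of $\mathcal D(0)$ remains at the end of slot $0$. Let $-t<0$ be the last slot at whose end no packet of that slot's class remains. By Lemma 3, values of $t$ above a large constant contribute at most $e^{-Hn}$, with $H$ as large as we wish. It therefore suffices to treat each fixed $t$.

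Each of the slots $-t+1,\dots,0$ has a stuck queue. Every round in these slots that is not a miss serves a distinct packet of $\mathcal D(0)\setminus\mathcal P(-t)$. The number of such packets belonging to user $i$ is
$$Y_{i,t}=A_i(-t+1,0)-G_i(0)+G_i^-(-t)\,\mathbb 1_{\{t<b\}},$$
which lies in $[0,L(t+b)]$. Therefore $Z+\sum_iY_{i,t}\ge nt$, and $\mathcal E_h$ holds with $h=tL(t+b)$.

Put $F_t(\theta)=\theta t-\log\mathbb Ee^{\theta Y_{1,t}}$, so that $F_t=f_t$ for $t\ge b$. The $Y_{i,t}$ are i.i.d. across users and depend only on the arrivals. For $0<\theta<I_X$, Lemma 2 bounds the probability of a violation with this value of $t$ by
$$\mathbb E\big[e^{\theta(Z+\sum_iY_{i,t}-nt)}\mathbb 1_{\mathcal E_h}\big]\le n^t\gamma^he^{-nF_t(\theta)}.$$
With $\theta_0=I_X/2$, we obtain
$$K(b,B)\ge\inf_{t\ge1}\ \sup_{0\le\theta\le\theta_0}F_t(\theta). \tag{6}$$

*Step 3: Comparison with $K_U$.* For the limiting chain, $\Lambda'(0)=1$, so strict convexity gives $\Lambda(\theta_0)>\theta_0$. By Lemma 1(a), there is $T_1>Lb$ such that $f_t(\theta_0)<0$ for all $t>T_1$ and all $p$ near one. Since $f_t$ is concave and $f_t(0)=0$, its supremum over $\theta\ge0$ is then attained in $[0,\theta_0]$. So the terms of (6) with $t>T_1$ are at least $K_U(b,B)$.

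Now let $t\le T_1$. We always have $G_1(0)\ge G_1^-(0)\ge0$. The difference $G_1(0)-G_1^-(0)$ is at least one if $L$ packets arrive in slot $-b+1$ and none arrive in slots $-b+2,\dots,0$. This event has probability at least $\eta^b$. By stationarity, $\mathbb EY_{1,t}\le t-\eta^b$. Hoeffding's lemma gives
$$F_t(\theta)\ge\theta\eta^b-\theta^2L^2(T_1+b)^2/8.$$
These terms of (6) are thus at least some $\kappa>0$ that does not depend on $p$.

We have shown that $K(b,B)\ge\min\{\kappa,K_U(b,B)\}$ for $p$ near one. By Lemma 1(b), $K_U(b,B)\to0$ as $p\uparrow1$. Together with Theorem 1, this proves (a).

**Part (b).** The first limit follows from (a) and Lemma 1(b).

Since $M\le LW$, we have $I^*(b)=K^*(b,Lb)$. Also $g(b,Lb)=b$, which gives the second limit.

If $\sum_iR_i(0)>nB$, then $M(0)>B$. Lemma 1(c) therefore gives $J^*(B)\le(B+o(1))\theta_p$. Conversely, $J^*(B)\ge K^*(b',B)$ for every $b'$, and $g(b',B)\to B$ as $b'\to\infty$. This gives the third limit. ∎

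## Appendix D: Proof of Theorem 3

**Part (a).** We first show that $J^*(x)\le I_U(x)$, adapting the events used for (2) in [1].

Fix $c\in\{0,\dots,x\}$ and $t\ge1$. Suppose that more than $n(t+x-c)$ packets arrive in the $t$ slots ending with slot $-c$. At the end of slot $-c$, some queue then holds more than $x-c$ packets. With conditional probability at least $\eta^c(1-q)^{nc}$, the first such queue receives $L$ packets and is disconnected from all servers in each of the next $c$ slots. In that case $M(0)>x$. Hence every policy has
$$J(x)\le I_{AG}(t,x-c)+cI_X.$$
Feeding and disconnecting $Q_1$ for $x+1$ slots similarly gives $J(x)\le(x+1)I_X$. Thus $J^*(x)\le I_U(x)$.

D-SSG satisfies $I(x+1)\ge I_U(x)$. This is proved in [1] under the arrival assumptions made there, and Appendix F proves it under Assumption 1. Since $M\le LW$,
$$J(L(x+1))\ge I(x+1)\ge I_U(x)\ge\max\{I^*(x),J^*(x)\}.$$

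**Parts (b) and (c).** Theorem 2 gives the following criterion in any heavy-traffic family, for all $p$ close enough to one.

- If $g(b,B)<x$, no policy meets level $x$ with thresholds $(b,B)$.
- If $g(b,B)>x$, Capped D-SSG does.

For (b), the limiting two-state source satisfies
$$g(b,B)\le B\,\mathbb P(A_1(1,b)>0)\le\frac{B}{L}\big(1+(b-1)r\big).$$
Since $B<Lx$, this is less than $x$ for small $r>0$. Fix such an $r$, and then take $p$ close to one.

For (c), the limiting i.i.d. source has mean $1$ and variance $L-1$. Hence $g(b,b)=b-d(b)$, where $d(b)=\frac12\mathbb E|A_1(1,b)-b|$. The central limit theorem and uniform integrability give
$$d(b)=(1+o(1))\sqrt{(L-1)b/(2\pi)}.$$
Uniformly for $0\le k\le\sqrt{Lx}$, we therefore have
$$g(x+k,x+k)-x=k-(1+o(1))\sqrt{(L-1)x/(2\pi)}.$$
The criterion now gives both bounds on $k_x$. ∎

## Appendix E: Proof of Theorem 4

*Step 1: The source.* We choose a two-state family, a block length $\ell$, and numbers $\rho,\Delta$ with $\rho\Delta\ge4k$, such that
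$$\mathbb P\big(|A_1(1,\ell)-z|\ge\Delta\ \big|\ A_1(0)=a\big)\ge\rho \tag{7}$$
for both states $a$, all real $z$, and all $p\in[1/2,1)$.

For (a), take $\ell=128Lk$, $r=1/\ell$, $\Delta=\ell/2$ and $\rho=1/(16L)$. Consider two events.

- There is no redraw in the block. This has probability $(1-1/\ell)^\ell\ge1/4$, and it gives $A_1(1,\ell)=a\ell$.
- There is exactly one redraw, it falls in the first $\ell/2$ slots, and it changes the state. This has probability at least $\frac12\cdot\frac14\cdot\frac1{2L}=\rho$, and it gives $|A_1(1,\ell)-a\ell|\ge\ell$.

If $|z-a\ell|\ge\ell/2$, the first event proves (7). Otherwise the second does.

For (b), take $r=1$. The variable $A_1(1,\ell)$ is $L$ times a binomial variable, so its atoms have mass at most $C_0/\sqrt\ell$ for some $C_0=C_0(L)$. Then (7) holds with $\Delta=8k$, $\rho=1/2$ and $\ell=\lceil(32C_0k)^2\rceil$.

Put $\alpha=1$ in case (a) and $\alpha=2$ in case (b). In both cases, $\rho\ge1/(16L)$ and $\ell\le C_1k^\alpha$ for some $C_1=C_1(L)$. Set $c=1/(256LC_1)$. The hypothesis implies $cb/k^\alpha>1$, so $b\ge\ell$. Hence $N=\lfloor b/\ell\rfloor\ge b/(2\ell)$, and
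$$\rho N/8\ge cb/k^\alpha>m+\log_2(Lb+1). \tag{8}$$

*Step 2: A successful scheduler reconstructs the past.* Put $y=b-k-\frac12>0$. For $1\le v\le b$, let $a_i(v)=A_i(-v+1,0)$. Define the events
$$\mathcal H=\Big\{\sum_iR_i(0)>ny\Big\},\qquad \mathcal V=\{W(u)\le b\text{ for }0\le u<b\},$$
$$\mathcal T=\Big\{\sum_ia_i(v)\le n(v+\tfrac12)\text{ for }1\le v\le b\Big\}.$$
Hoeffding's inequality gives $\mathbb P(\mathcal T^c)\le be^{-n/(2L^2b^2)}$.

Let $D_i(u)$ be the number of departures from $Q_i$ in slots $1,\dots,u$, and define the estimate
$$\hat a_i(v)=R_i(0)-D_i(b-v).$$
On $\mathcal V$, applying (1) in slot $b-v$ gives $\hat a_i(v)\le a_i(v)$ for every $i$. On $\mathcal H$,
$$\sum_i\hat a_i(v)>ny-n(b-v)=n(v-k-\tfrac12).$$
The errors all have the same sign. So on $\mathcal H\cap\mathcal V\cap\mathcal T$,
$$\sum_i|a_i(v)-\hat a_i(v)|\le(k+1)n\le2kn\qquad\text{for all }1\le v\le b. \tag{9}$$

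*Step 3: Reconstruction is unlikely.* On $\mathcal V$, each $R_i(0)$ is at most $Lb$. The pair $((R_i(0))_i,\Xi(0))$ then takes one of at most $(Lb+1)^n2^{mn}$ values.

Fix one such value $\omega$. Let $\hat a^\omega$ be the estimates obtained by running the policy from $\omega$, using the actual arrivals, channels and $U$ from slot $1$ onward. We do not condition on $\omega$ being the actual state.

Condition on these future inputs, which fixes $\hat a^\omega$. The past arrival paths remain independent across users. Read backward, each is the same two-state chain started from $A_i(1)$, because the chain is reversible.

Reveal each path backward in $N$ blocks of length $\ell$. Call $(i,j)$ *bad* if $|a_i(j\ell)-\hat a_i^\omega(j\ell)|\ge\Delta$. By (7), each pair is bad with probability at least $\rho$, given everything revealed before it. The number of bad pairs therefore stochastically dominates a $\mathrm{Bin}(nN,\rho)$ variable.

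If $\hat a^\omega$ satisfies (9), there are at most $2knN/\Delta\le\rho nN/2$ bad pairs. By the Chernoff bound, this has probability at most $e^{-\rho nN/8}$. A union bound over $\omega$ gives
$$\mathbb P(\mathcal H\cap\mathcal V)\le be^{-n/(2L^2b^2)}+\big[(Lb+1)2^me^{-\rho N/8}\big]^n.$$
By (8), this is at most $e^{-\kappa n}$ for large $n$, where $\kappa>0$ depends on neither $p$ nor the policy.

*Step 4: Conclusion.* By stationarity,
$$b\,\mathbb P(W(0)>b)\ge\mathbb P(\mathcal V^c)\ge\mathbb P(\mathcal H)-e^{-\kappa n}.$$
By Lemma 1(c), the decay-rate of $\mathbb P(\mathcal H)$ is at most $(y+o(1))\theta_p$, which is less than $\kappa$ for $p$ near one. Hence, uniformly over $m$-bit policies,
$$I(b)\le(b-k-\tfrac12+o(1))\theta_p.$$
By Theorem 2(b), $I^*(b-k)=(b-k+o(1))\theta_p$. This is strictly larger for all $p$ close enough to one. ∎

## Appendix F: Proof of Theorem 5

Put $x=b-2w+1$, so that $x\ge b-k\ge0$. By (2) and the monotonicity of $I^*$, it suffices to show that $I(b)\ge I_U(x)$.

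Condition on the phase of the frames, and let $\phi$ be the frame containing slot $-b$. This frame ends no later than slot $a=-b+w-1\le0$. For $u\le0$, let $\mathcal P(u)$ consist of the packets that have arrived by slot $u$ and have stamp at most $\phi$.

In these slots, the current frame is at most $\phi+\lceil b/w\rceil$. So every overdue HOL packet belongs to $\mathcal P(u)$, and $\mathcal P(u)$ is a priority class. For $u\le-b$, it contains every packet present. Each queue receives at most $w-1$ class packets after slot $a$, since these must join a group that is already open.

Suppose that $W(0)>b$, so that a packet that arrived by slot $-b$ remains. Let $s<-b$ be the last slot at whose end the system was empty, and put $t=a-s\ge1$. By Lemma 3, it suffices to treat each fixed $s$.

Each of the $t+b-w+1$ slots $s+1,\dots,0$ has a stuck queue, and $\mathcal E_h$ holds with $h=Ls^2$. At most $A(s+1,a)+n(w-1)$ class packets arrive in these slots, and at least one of them is not served. Therefore
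$$n(t+b-w+1)-Z<A(s+1,a)+n(w-1),$$
which is the same as
$$A(s+1,a)+Z>n(t+x+1).$$

There are two cases. Either $Z\ge(x+1)n$, or $c=\lfloor Z/n\rfloor$ lies in $\{0,\dots,x\}$ and $A(s+1,a)>n(t+x-c)$. By Lemma 2, for every $c\ge0$ and $0<\theta<I_X$,
$$\mathbb P(Z\ge cn,\ \mathcal E_h\mid\text{arrivals})\le n^{|s|}\gamma^he^{-\theta cn}.$$
The decay-rate for this value of $s$ is thus at least
$$\min\Big\{(x+1)\theta,\ \min_{c\in\{0,\dots,x\}}\{I_{AG}(t,x-c)+c\theta\}\Big\}.$$
Letting $\theta\uparrow I_X$ gives $I(b)\ge I_U(x)$. The memory bound was computed in Section V-B.

When $w=1$, the class consists of the packets that arrived by slot $-b$. This is also a priority class for D-SSG. The same proof therefore gives $I(b)\ge I_U(b-1)$ for D-SSG, as used in Appendix D. ∎
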